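# Beyond Regular Priors: Asymptotically Optimal Auctions for Affiliated Values with Large Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent values, the optimal revenue is the expected ironed virtual surplus, whatever the distributions and the feasibility constraint. With affiliated values, this formula is known for regular priors and matroid constraints, and it can fail otherwise. We show that it is restored when supply is large. We allow any number of bidders with private values and any affiliated prior with full support on finite value sets. When capacities are $\ell$ times an integer-valued monotone submodular function, a perturbed greedy auction earns a $1-O((\log\ell/\ell)^{1/7})$ fraction of the expected ironed conditional virtual surplus, which bounds the revenue of every truthful auction. This covers $\ell$ identical slots and the $\ell$-fold union of any matroid. When bidders fall into a fixed number of classes whose quantities must lie in $\ell$ times a fixed downward-closed convex body, a second auction earns a $1-O(\ell^{-1/34})$ fraction. Both auctions are exactly dominant-strategy truthful and feasible at every bid profile. Without affiliation, a constant gap can remain at every supply level. With affiliation, the gap can be $\Omega(\ell^{-1/2})$.

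## 1 Introduction

Advertisers who respond to the same demand have values that move together. Sheng and Guo [1] use this dependence to price one sponsored slot in an LLM's answer. They fit an affiliated Gaussian or log-normal prior and rank bidders by conditional virtual value, building on Roughgarden and Talgam-Cohen [2].

Now consider a platform that sells many placements at once. Advertisers differ in where they may appear, and ad formats use different amounts of text and screen space. Demand mixes ordinary days with sale days, so the values may be irregular. For independent values, Myerson's ironing handles all of this [3]. For affiliated values it does not, because each bid moves the rivals' virtual values. A bidder can then tip the allocation from inside its own ironed interval, which loses revenue. Outside matroids, a higher bid can even turn a winner into a loser.

**Why large supply helps.** Size alone does not make a bidder small, since one bid can change what the seller believes about everyone else. We show that affiliation limits this effect. A bidder's influence on an event that is monotone in its bid is a covariance with its conditional rank. Under affiliation, sums of conditional ranks have Gaussian upper tails. Most bidders therefore cannot move a price system that has a short description, and with large supply the market-clearing prices have one.

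**Contributions.** Throughout, values are private and the prior has full support on finite value sets.

1. **Regularity is unnecessary under large submodular capacities.** For every affiliated prior, a greedy auction asymptotically attains the ironed virtual surplus (Theorem 1). The loss depends only on the supply scale $\ell$. It does not depend on the number of bidders, the number of capacity constraints, or the range of values.
2. **Matroid structure is unnecessary for finitely many bidder classes.** The same conclusion holds for any fixed downward-closed convex body of class quantities, scaled by $\ell$ (Theorem 2). Here affiliation also guarantees feasibility at every profile, however unlikely.
3. **Limits.** For general correlated priors the ironed surplus can exceed the optimal revenue by a constant factor at every $\ell$. For affiliated priors the worst-case relative gap is $\Omega(\ell^{-1/2})$ (Theorem 3).

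## 2 Related Work

**Optimal auctions with correlated values.** Segal [4] studies conditional virtual values and their large-market behavior when values are drawn independently from an unknown distribution. Roughgarden and Talgam-Cohen [2] prove that the greedy rule is optimal for regular affiliated priors on matroids. Sheng and Guo [1] treat the Gaussian and log-normal families and leave multiple slots open. For general priors, finding the optimal deterministic auction is NP-hard [5], while the optimal randomized auction solves a linear program over the support [6]. Guo, Liu and Conitzer [7] use a greedy virtual surplus as an empirical upper bound and find it nearly attained. Theorems 1 and 2 give conditions under which the ironed bound provably is.

**Approximation.** Ronen's lookahead auction earns half of the optimal revenue [8], and this extends to matroids [9]. For one item, its refinements approach $e/(e+1)$ and can do no better on general priors [6, 10, 11]. We know of no earlier guarantee tending to one for arbitrary affiliated priors in the environments studied here.

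**Techniques borrowed.** Raising a threshold to the best higher price comes from [5, 7]. Lemma 3 combines the classical influence bound for monotone functions [12] with Chatterjee's exchangeable-pair argument [13]. We use the sampling argument of Karger, Klein and Tarjan [14]. Matroid unions appear as a model of large supply in [15]. Our second auction draws on perturbed maximization [16] and on consensus estimates with cross-checking [17].

## 3 Model and Preliminaries

### 3.1 Environment

Bidder $i\in[n]$ has a private value $s_i$ for being served. Values and bids lie in a finite set $V_i\subset[0,\infty)$, and $m=\sum_i|V_i|$. The served set must belong to a downward-closed family $\mathcal F$.

**Assumption 1 (Affiliated values).** The prior $f$ is positive on $\prod_iV_i$, and $f(s)f(s')\le f(s\vee s')f(s\wedge s')$ for all $s,s'$.

The assumption is preserved by conditioning on a product set. It implies that the law of $s_i$ given $s_{-i}$ increases with $s_{-i}$ in the likelihood-ratio order [18]. The densities of [1], restricted to a finite positive grid, satisfy it.

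We study two kinds of supply, each with an integer scale $\ell$.

*Submodular capacities.* Let $\rho:2^{[n]}\to\mathbb Z_{\ge0}$ be monotone and submodular, with $\rho(\emptyset)=0$. Put
$$\mathcal F_k=\{S:\ |Y|\le k\rho(Y)\text{ for all }Y\subseteq S\},\qquad \mathcal F=\mathcal F_\ell .$$
If $\rho=1$ on nonempty sets, there are $\ell$ identical slots. If $\rho(Y)$ counts the placements for which some member of $Y$ is eligible, each placement has capacity $\ell$. If $\rho$ is a matroid rank function, $\mathcal F$ is the $\ell$-fold union of that matroid.

*Convex capacities.* Bidders fall into $d$ public classes, and $\kappa(S)\in\mathbb Z^d$ counts the members of $S$ in each class. Let $Q$ be compact, convex and downward closed, with $[0,\alpha]^d\subseteq Q\subseteq[0,\beta]^d$ for some $\alpha>0$ and integer $\beta$. Put $\mathcal F=\{S:\kappa(S)\in\ell Q\}$. Bidders in one class need not have similar value distributions.

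Let $\mathrm{OPT}$ be the largest expected revenue of an ex-post incentive compatible (EPIC) and ex-post individually rational (EPIR) auction. This benchmark allows auctions that are truthful only in expectation over their own coins. Ours are EPIC and EPIR for every outcome of the coins.

### 3.2 Ironed Conditional Virtual Values

Fix $i$ and $s_{-i}$. For $p\in V_i$ let $q(p)=\Pr[s_i\ge p\mid s_{-i}]$ and $R(p)=p\,q(p)$. Set $q(\infty)=R(\infty)=0$. Let $\bar R$ be the least concave function on $[0,1]$ above the points $(q(p),R(p))$.

**Definition 1.** The *ironed conditional virtual value* $\psi_i(s)$ is the positive part of the slope of $\bar R$ on $[q(s_i^+),q(s_i)]$, where $s_i^+$ is the next element of $V_i\cup\{\infty\}$. The *Myerson bound* is
$$\mathrm{MB}=\mathbb E\Big[\max_{S\in\mathcal F}\sum_{i\in S}\psi_i(s)\Big].$$

**Lemma 1 (Ironing).** For every positive prior:

(a) $0\le\psi_i(s)\le s_i$, and $\psi_i$ is nondecreasing in $s_i$.

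(b) $R(p)\le\mathbb E[\psi_i\mathbf 1\{s_i\ge p\}\mid s_{-i}]$. Equality holds if $p=\infty$, or if $p$ is the smallest value at which $\psi_i$ takes a given positive level.

(c) $\mathrm{OPT}\le\mathrm{MB}$.

(d) Under Assumption 1, $\psi_i$ is nonincreasing in $s_{-i}$.

Proof: Appendix S1.

### 3.3 Why Ironing Is Not Enough

Consider one slot and the affiliated prior proportional to the following weights.

| | $s_1=10$ | $s_1=11$ | $s_1=20$ |
|---|---|---|---|
| $s_2=10$ | 10 | 10 | 5 |
| $s_2=20$ | 2 | 5 | 5 |

When $s_2=10$, bidder 1's values $10$ and $11$ are ironed together at $\psi_1=7.5$. As $s_1$ moves from $10$ to $11$, $\psi_2$ falls from $8$ to $5$. The greedy rule therefore gives bidder 1 the threshold $11$, inside an ironed interval. In the units of the table this price earns $165$, while the Myerson bound credits it with $175$.

## 4 The Mechanisms

### 4.1 Allocation and Payment

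Each mechanism first selects a feasible set of *provisional winners*, by a rule that is monotone in each bidder's own bid. Let $t_i(s_{-i})\in V_i\cup\{\infty\}$ be the lowest bid at which $i$ is selected. Bidder $i$ is offered a price attaining
$$R^*(t_i)=\max_{p\ge t_i}R(p),$$
and is served if its bid reaches that price. The price does not depend on its own bid, and only provisional winners are served. The auction is therefore EPIC, EPIR and feasible.

### 4.2 IronGreedy, for Submodular Capacities

Let $\varepsilon=(\ln\ell/\ell)^{1/7}$ and $k_0=\lceil(1-\varepsilon)\ell\rceil$.

1. Draw, independently, an integer $k$ uniform on $\{k_0,\dots,\ell\}$, a set $F$ containing each bidder with probability $\varepsilon$, and multipliers $u_i$ uniform on $[1-\varepsilon,1)$.
2. Give bidder $i$ the score $w_i=s_i$ if $i\in F$, and $w_i=u_i\psi_i(s)$ otherwise.
3. Scan the bidders with positive scores in decreasing order, breaking ties by index. Select each one whose addition keeps the selected set in $\mathcal F_k$.

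The multipliers make a cut inside an ironed interval unlikely unless the bidder moves its own competition substantially. The set $F$ limits the number of bidders still in contention. The random $k$ makes exactly tight capacities rare.

### 4.3 IronSwitch, for Convex Capacities

This mechanism chooses a virtual-value cutoff for each class by a noisy maximization of virtual surplus. A bidder who clears the cutoff obtains a *claim* if its bid is not improbably low and few bidders could change the cutoffs. A claim is honored at all higher bids, even if the cutoffs change there.

The rule is monotone by construction, but different winners may hold claims under different cutoffs. We show that affiliation forces almost all of them to hold claims under the same cutoffs, so a small reserve of capacity suffices. Appendix S4 gives the full definition.

## 5 Theoretical Analysis

### 5.1 Cut Intervals and Conditional Ranks

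**Lemma 2 (Cost of a cut).** Fix $s_{-i}$ and $t\in V_i$ with $\psi_i(t)>0$. Let $p_0$ be the smallest value with $\psi_i(p_0)=\psi_i(t)$, and let $G=\mathbb E[\psi_i\mathbf 1\{s_i\ge t\}\mid s_{-i}]$. Then
$$R^*(t)\ge\max\Big\{G\,\frac{q(t)}{q(p_0)},\ G-\psi_i(t)\,q(t)\Big\}.$$

Let $s^{(j)}=(s_j',s_{-j})$, where $s_j'$ is a fresh draw from $f(\cdot\mid s_{-j})$. The *conditional rank* of bidder $j$ is $g_j(s)=\mathbb E[\operatorname{sign}(s_j-s_j')\mid s]\in[-1,1]$.

**Lemma 3 (Conditional ranks).** Under Assumption 1:

(a) For every function $h$, $\mathbb E[hg_j]=\mathbb E[(h(s)-h(s^{(j)}))\mathbf 1\{s_j>s_j'\}]$.

(b) If $h$ takes values in $[0,1]$ and is nonincreasing in $s_j$ for all $j\in J$, then $\sum_{j\in J}\mathbb E|h(s)-h(s^{(j)})|\le\sqrt{|J|}$.

(c) If $\mathcal J$ is a nonempty family of sets of at most $N$ bidders, then $\mathbb E\max_{J\in\mathcal J}\sum_{j\in J}g_j\le2\sqrt{N\ln|\mathcal J|}$.

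Proofs: Appendices S1 and S2.

### 5.2 Incentive Compatibility and Asymptotic Optimality

**Theorem 1 (Submodular capacities).** Suppose Assumption 1 holds, $\ell\ge2$, and $\varepsilon=(\ln\ell/\ell)^{1/7}\le1/4$. Then IronGreedy is EPIC, EPIR and feasible for every outcome of its coins, and its expected revenue is at least
$$(1-14\varepsilon)\,\mathrm{MB}.$$
It uses $O(m^2)$ evaluations of $f$, which need not be normalized, and polynomially many evaluations of $\rho$.

**Theorem 2 (Convex capacities).** There are $C$ and $\ell_0$, depending only on $d,\alpha,\beta$, such that the following holds under Assumption 1 for all $\ell\ge\ell_0$. IronSwitch is EPIC, EPIR and feasible for every outcome of its coins, and its expected revenue is at least $(1-C\ell^{-1/34})\,\mathrm{MB}$.

Proofs: Appendices S3 and S4.

Fixing the best outcome of the coins gives a deterministic auction with the same guarantee. In these environments, randomization is thus worth a vanishing share of revenue. As in [1], incentives and feasibility require only that the prior *used by the mechanism* satisfy Assumption 1.

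**Corollary 1 (Several resource budgets).** Fix $D\ge1$ and $a_0>0$. Suppose each of $D$ resources has capacity $\ell$, and each bidder uses a public vector in $[0,1]^D$ whose largest entry is at least $a_0$. Then $\mathrm{OPT}\ge(1-o(1))\mathrm{MB}$ as $\ell\to\infty$, uniformly over $n$, the usage vectors, and the priors satisfying Assumption 1.

*Proof.* Round all usages up to multiples of a small $\delta$, and put $x=\delta D/a_0$. This gives convex capacities whose parameters depend only on $D,\delta,a_0$. An originally feasible set has at most $D\ell/a_0$ members, so its rounded loads are at most $(1+x)\ell$. Keep its best $1-2x$ fraction in each class, rounding the counts up. For large $\ell$ the result satisfies the rounded constraints, so rounding loses at most a $2x$ fraction of $\mathrm{MB}$. Apply Theorem 2 and then let $\delta\to0$. ∎

### 5.3 What Cannot Be Improved

**Theorem 3 (Limits).** Consider $\ell$ identical slots.

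(a) For every $\ell$ and $\delta>0$, some positive correlated prior has $\mathrm{OPT}\le(14/15+\delta)\,\mathrm{MB}$.

(b) There is $c>0$ such that, for all large $\ell$, some prior satisfying Assumption 1 has $\mathrm{OPT}\le(1-c/\sqrt\ell)\,\mathrm{MB}$.

Proof: Appendix S5.

## 6 Scope and Limitations

(i) The guarantees are asymptotic. The bound in Theorem 1 is vacuous until $\ell$ is about $2\times10^9$, and it says nothing about a single slot. (ii) For identical slots, the best exponent lies between $1/7$ and $1/2$, and we do not determine it. (iii) The constants in Theorem 2 depend on the number of classes. (iv) Values are private and value sets are finite, although no revenue bound depends on their size. (v) The revenue guarantees require the correct prior.

# Supplementary Material

## S1 Ironing

**Proof of Lemma 1.** (a) Monotonicity follows from the concavity of $\bar R$. The segment of $\bar R$ that defines $\psi_i(s)$ joins the points of two prices $p\le s_i<p'$. Since $R(p')\ge p\,q(p')$, its slope is at most $p$.

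(b) We have $R(p)\le\bar R(q(p))$, and $\bar R(q(p))$ is the integral of the slope over $[0,q(p)]$. In the stated cases, $q(p)$ is a breakpoint or an endpoint of $\bar R$, and all slopes to its left are positive.

(c) Let $x_i$ be the probability that $i$ is served. By the standard characterization, EPIC makes $x_i$ nondecreasing in $s_i$, and EPIC with EPIR bounds the payment by $\sum_{t\le s_i}t\,(x_i(t)-x_i(t^-))$. Here $t^-$ is the value preceding $t$, and $x_i=0$ below $V_i$. Given $s_{-i}$, the expected payment is thus at most $\sum_t(x_i(t)-x_i(t^-))R(t)$. By (b), this is at most $\mathbb E[\psi_ix_i\mid s_{-i}]$. Take expectations and sum over $i$.

(d) Fix $\lambda\ge0$. We have $\psi_i>\lambda$ exactly when $s_i\ge p^*$, where $p^*$ is the largest maximizer of $R(p)-\lambda q(p)$ over $V_i\cup\{\infty\}$. If $p^*=\infty$, then $\max V_i\le\lambda$, so $p^*=\infty$ for every $s_{-i}$. Otherwise $p^*>\lambda$, and
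$$(p^*-\lambda)\,q(p^*)/q(p)\ge p-\lambda\qquad\text{for all }p<p^*.$$
Raising $s_{-i}$ weakly raises $q(p^*)/q(p)$, by the likelihood-ratio order. These inequalities therefore persist, and the largest maximizer cannot fall. ∎

**Proof of Lemma 2.** By Lemma 1(b), $R(p_0)\ge G$. Hence $R(t)\ge p_0q(t)\ge Gq(t)/q(p_0)$. Next let $p_1>t$ be the smallest value with $\psi_i(p_1)>\psi_i(t)$, or $\infty$ if there is none. Lemma 1(b) gives $R(p_1)\ge G-\psi_i(t)q(t)$. ∎

## S2 Conditional ranks

**Proof of Lemma 3.** (a) We have $\mathbb E[hg_j]=\mathbb E[h(s)\operatorname{sign}(s_j-s_j')]$, and the pair $(s,s^{(j)})$ is exchangeable. In particular, $\mathbb Eg_j=0$.

(b) For $i\ne j$, raising $s_j$ stochastically raises the conditional law of $s_i$. So $g_i$ is nonincreasing in $s_j$, and (a) gives $\mathbb E[g_ig_j]\le0$. Hence $\Gamma=\sum_{j\in J}g_j$ satisfies $\mathbb E\Gamma^2\le|J|$. By (a), the sum in the statement equals $-2\mathbb E[(h-\tfrac12)\Gamma]\le\mathbb E|\Gamma|\le\sqrt{|J|}$.

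(c) Lowering $s_j$ lowers $g_j$ by at most $2$ and lowers no other $g_i$. So $\Gamma(s^{(j)})\ge\Gamma(s)-2$ whenever $s_j'<s_j$. Put $M(\theta)=\mathbb Ee^{\theta\Gamma}$. For $\theta\ge0$, part (a) gives
$$M'(\theta)=\sum_{j\in J}\mathbb E[e^{\theta\Gamma}g_j]\le|J|(1-e^{-2\theta})M(\theta)\le2\theta|J|M(\theta).$$
Thus $M(\theta)\le e^{\theta^2N}$ for each $J\in\mathcal J$. By Jensen's inequality, the expected maximum is at most $(\ln|\mathcal J|+\theta^2N)/\theta$ for every $\theta>0$. Optimize over $\theta$. ∎

## S3 Submodular capacities

### S3.1 Saturated sets

By Edmonds [19], $\mathcal F_k$ is a matroid with rank function
$$r_k(D)=\min_{Z\subseteq[n]}\big(|D\setminus Z|+k\rho(Z)\big).\tag{1}$$
The objective is submodular in $Z$, so it has a largest minimizer $Z_k(D)$. Write $\operatorname{cl}(Y)=\{i:\rho(Y+i)=\rho(Y)\}$.

**Lemma S1.** Let $1\le k'\le k$ and $Z=Z_k(D)$.

(a) For $i\notin D$, the set $D$ spans $i$ in $\mathcal F_k$ if and only if $i\in Z$.

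(b) If $|D\setminus D'|\le k-k'$, then $Z\subseteq Z_{k'}(D')$.

(c) $Z=\operatorname{cl}(D\cap Z)$ and $r_{k'}(D\cap Z)=k'\rho(Z)$.

*Proof.* (a) By (1), $r_k(D+i)=r_k(D)$ exactly when some minimizer for $D$ contains $i$.

For the remaining parts, compare $Z$ with $Z\cap Y$ in (1). This gives, for every $Y$,
$$|D\cap(Z\setminus Y)|\ge k\big(\rho(Z)-\rho(Z\cap Y)\big).\tag{2}$$

(b) Let $Z'=Z_{k'}(D')$ and $\Delta=\rho(Z\cup Z')-\rho(Z')$. By (2) and submodularity, $|D\cap(Z\setminus Z')|\ge k\Delta$. It follows that $|D'\cap(Z\setminus Z')|\ge k'\Delta$. This is trivial for $\Delta=0$, and for $\Delta\ge1$ we have $k\Delta-(k-k')\ge k'\Delta$. So $Z\cup Z'$ is also a minimizer for $(k',D')$, and $Z\subseteq Z'$.

(c) Maximality gives $\operatorname{cl}(Z)=Z$. Inequality (2) with $Y=D$ gives $\rho(D\cap Z)=\rho(Z)$. Together these prove the first claim. The second follows from (1) and (2). ∎

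### S3.2 Proof of Theorem 1

The greedy scan selects $i$ exactly when $w_i>0$ and the bidders scanned before $i$ do not span it. By Lemma 1, raising $s_i$ weakly raises $w_i$ and weakly lowers every other score. The rule is therefore monotone, and Section 4.1 gives incentives and feasibility.

All scores at one profile need at most $m$ evaluations of $f$, and all thresholds need at most $m$ profiles. Membership in $\mathcal F_k$ is tested by submodular minimization.

For $\lambda>0$, define
$$S_\lambda=\{j:s_j>\lambda\},\qquad D_\lambda=\{j:w_j>\lambda\},\qquad h_i^\lambda=\mathbf 1\{i\notin Z_k(D_\lambda-i)\}.$$
Let $\theta_i(s)=\sup\{\lambda:h_i^\lambda=0\}$, with $\sup\emptyset=0$. Bidder $i$ is selected if $w_i>\theta_i$ and rejected if $w_i<\theta_i$. The bar $\theta_i$ is nonincreasing in $s_i$ and does not depend on $u_i$.

**Step 1: the surplus selected.** Let $W$ be the set of provisional winners. We claim that
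$$A:=\mathbb E\Big[\sum_{i\in W\setminus F}\psi_i+\sum_{i\in W\cap F}\theta_i\Big]\ge(1-\varepsilon)^3\,\mathrm{MB}.\tag{3}$$

Take a rejected bidder $e$ with $w_e>0$, and let $C$ be its fundamental circuit in $W+e$. All members of $C$ have score at least $w_e$. Each $i\in C-e$ is spanned by $C-i$, so $\theta_i\ge w_e$. By the exchange criterion, $W$ remains a maximum-weight independent set when the weights on $W\cap F$ are lowered to $\theta_i$.

The expression inside (3) is therefore at least the largest total score of a set in $\mathcal F_k$ that avoids $F$. The multipliers cost a factor of at most $1-\varepsilon$, and avoiding $F$ costs another in expectation. Replacing $\ell$ by $k$ costs a third, because $r_k\ge(k/\ell)r_\ell$ by (1), and the maximum weight is the integral of the ranks of the superlevel sets. This proves (3).

**Step 2: from surplus to revenue.** Let $g_i^\lambda$ be the conditional rank of $s_i$ given $s_{-i}$ and $s_i>\lambda$. Define
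$$I(\lambda)=\mathbb E\sum_{i\in S_\lambda\setminus F}h_i^\lambda g_i^\lambda .$$
We claim that
$$\mathrm{Rev}\ge(1-\varepsilon)A-\varepsilon^{-2}\int_0^\infty I(\lambda)\,d\lambda.\tag{4}$$

Suppose $i\in F$ has finite threshold $t$. For $s_i\ge t$ we have $t\ge\theta_i(t,s_{-i})\ge\theta_i(s)$. So this bidder's expected payment covers its term in $A$.

Now suppose $i\notin F$. Fix $s_{-i}$ and all coins except $u_i$. Let $\iota(\lambda)$ be the expectation over $s_i$ of $\mathbf 1\{s_i>\lambda\}h_i^\lambda g_i^\lambda$. It does not depend on $u_i$, and it is nonnegative because $h_i^\lambda$ is nondecreasing in $s_i$.

Let $t$ be the threshold. If $t=\infty$, there is no loss. Otherwise $\psi_i(t)>0$, and we take $G$ and $p_0$ from Lemma 2. If $t=p_0$, then $R^*(t)\ge G$.

In the remaining case, $t^-$ and $t$ have the same score $\lambda=u_i\psi_i(t)$, and $\lambda<p_0$. For almost every such $u_i$,
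$$\theta_i(t)<\lambda<\theta_i(t^-),$$
so $h_i^\lambda=\mathbf 1\{s_i\ge t\}$. Put $\sigma=\Pr[s_i<t\mid s_i>\lambda,s_{-i}]$. Then $q(t)/q(p_0)\ge1-\sigma$, and Lemma 3(a) gives $\iota(\lambda)=q(t)\sigma$. Use the first bound of Lemma 2 if $\sigma\le\varepsilon$, and the second otherwise. In both cases,
$$R^*(t)\ge(1-\varepsilon)G-\varepsilon^{-1}\psi_i(t)\,\iota(\lambda).$$

Integrate the last term over those $u_i$ that give this threshold $t$. The density of $u_i$ is $1/\varepsilon$, so the substitution $\lambda=u_i\psi_i(t)$ bounds the result by $\varepsilon^{-2}\int_{\theta_i(t)}^{\theta_i(t^-)}\iota(\lambda)\,d\lambda$. These intervals are disjoint for different $t$. Summing over $t$ and $i$ and averaging proves (4).

**Step 3: the influence at one level.** Fix $\lambda$, and condition on $S=S_\lambda$ and on the values outside $S$. This is conditioning on a product set. The conditioned prior is affiliated, and its conditional ranks are the $g_i^\lambda$ for $i\in S$. Put
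$$Z^+=Z_{k_0}(S),\quad b_\lambda=\rho(Z^+),\quad Z^-=Z_\ell(F\cap S),\quad P=(S\cap Z^+)\setminus Z^-,\quad N=|P|.$$
These depend only on $S$ and $F$.

We have $F\cap S\subseteq D_\lambda\subseteq S$. By Lemma S1(b), $Z_k(D_\lambda)$ lies between $Z^-$ and $Z^+$, and so does $Z_k(D_\lambda-i)$ for $i\notin F$. Hence $h_i^\lambda$ is constant for $i\in S\setminus(F\cup P)$, and only $P\setminus F$ contributes to $I(\lambda)$.

*The set $P$ is small.* If $i\in P$, then $(F\cap S)-i$ does not span $i$ in $\mathcal F_\ell$. This last event is independent of whether $i\in F$. The members of $F\cap S\cap Z^+$ for which it occurs are coloops of $F\cap S$. They form an independent subset of $Z^+$, so there are at most $\ell b_\lambda$ of them. Thus
$$\mathbb E_FN\le\ell b_\lambda/\varepsilon.\tag{5}$$
If $b_\lambda=0$, the contribution is zero, so assume $b_\lambda\ge1$.

*One set serves all bidders.* Let $\tilde h_i=\mathbf 1\{i\notin Z_k(D_\lambda)\}$. If $i\in Z_k(D_\lambda)$, then $i\in Z_{k'}(D_\lambda-i)$ for all $k'<k$, by Lemma S1(b). So $\tilde h_i\ne h_i^\lambda$ for at most one value of $k$. There are at least $\varepsilon\ell$ equally likely values. Replacing $h_i^\lambda$ by $\tilde h_i$ therefore changes the expected sum by at most $N/(\varepsilon\ell)$.

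*That set has a short description.* Start from $Z^-$ and add members of $D_\lambda\cap Z_k(D_\lambda)$ one at a time, as long as one of them increases $\rho$. Since $\rho$ is integer-valued, Lemma S1(c) shows that $Z_k(D_\lambda)=\operatorname{cl}(Z^-\cup Y)$ for some $Y\subseteq P$ with $|Y|\le b_\lambda$. There are at most $(e(1+N/b_\lambda))^{b_\lambda}$ such sets $Y$. For fixed coins, Lemma 3(c) gives
$$\mathbb E\sum_{i\in P\setminus F}\tilde h_ig_i^\lambda\le2\sqrt{Nb_\lambda\ln\big(e(1+N/b_\lambda)\big)}.$$

The right side is increasing in $N$. It is also concave in $N$, being a geometric mean of concave functions. Apply Jensen's inequality with (5), and use $e(1+\ell/\varepsilon)\le\ell^4$ and $\ln\ell=\varepsilon^7\ell$. After removing the conditioning,
$$I(\lambda)\le\Big(4\sqrt{\ell\ln\ell/\varepsilon}+\varepsilon^{-2}\Big)\mathbb Eb_\lambda\le5\varepsilon^3\ell\,\mathbb Eb_\lambda.\tag{6}$$

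**Step 4: saturation yields revenue.** Run the greedy rule on the bids themselves in $\mathcal F_{k_0-1}$, with threshold payments. This auction is truthful and feasible, so it earns at most $\mathrm{MB}$.

Its winners in $S_\lambda$ form a basis of $S_\lambda$. Let $U$ be the set of $i\in S_\lambda$ that are spanned by $S_\lambda-i$. The other members of $S_\lambda$ are coloops, so exactly $r_{k_0-1}(U)$ winners lie in $U$. Each of them pays more than $\lambda$.

Lemma S1(b) gives $U\supseteq S_\lambda\cap Z^+$. By Lemma S1(c), $r_{k_0-1}(U)\ge(k_0-1)b_\lambda\ge\ell b_\lambda/2$. Therefore
$$\frac\ell2\int_0^\infty\mathbb Eb_\lambda\,d\lambda\le\mathrm{MB}.\tag{7}$$

Combining (3), (4), (6) and (7) gives $\mathrm{Rev}\ge((1-\varepsilon)^4-10\varepsilon)\mathrm{MB}\ge(1-14\varepsilon)\mathrm{MB}$. ∎

## S4 Convex capacities

Constants in $O(\cdot)$ depend only on $d,\alpha,\beta$, and $\ell$ is sufficiently large. Set
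$$1/\varepsilon=\lfloor\ell^{1/34}\rfloor,\quad h=\lceil\varepsilon^2\ell\rceil,\quad h'=\lceil\varepsilon\ell\rceil,\quad K=\beta\ell/\varepsilon,\quad N=dK,\quad L=\varepsilon^{-3}.$$
Add $h'+K+1$ dummy bidders of value zero to each class. They do not change $\mathrm{MB}$, and their allocations are discarded.

Let $\gamma=5\varepsilon/\alpha$ and $\mathcal F^-=\{S:\kappa(S)\in(1-\gamma)\ell Q\}$. By convexity, adding at most $5\varepsilon\ell$ bidders to a set in $\mathcal F^-$ gives a set in $\mathcal F$. Let $\operatorname{exc}(S)$ be the least number of deletions that put $S$ in $\mathcal F^-$.

### S4.1 Definition of IronSwitch

**Cells.** Order the bidders by decreasing bid, breaking ties by index. Let $H$ be the first $h$, and let $v$ be the lowest bid in $H$. In class $a$, let $T_a$ be the first $K$ bidders outside $H$, and let $c_a$ be the next bid in that class. Put $T=\bigcup_aT_a$.

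A *cell* consists of all profiles with the same $H$, the same $T$, and the same bids outside $T$. It is a product set on which $v$ and each $c_a$ are constant. For fixed $s_{-i}$, the bids at which $i\in T$ form an interval within one cell, and all higher bids put $i$ in $H$.

**Free bidders.** Let $v_i'$ be the $h'$-th highest bid among the bidders other than $i$. Call $i$ *free* if $i\in H$ or $\psi_i(s)>v_i'$. Every free bidder is among the first $h'$.

**Scores.** Number the members of $T_a$ by positions $1,\dots,K$ in index order. For each class, draw in advance a uniformly random set of $\beta\ell=\varepsilon K$ positions. Let $F$ be the set of bidders in these positions. For $i\in T_a$, put
$$w_i=\begin{cases}c_a,&i\in F,\\ \psi_i\mathbf 1\{\psi_i>c_a\},&i\notin F,\end{cases}\qquad z_i=\lfloor Lw_i/v\rfloor\in\{0,\dots,L\},$$
with $z_i=0$ if $v=0$. On a cell, $z_i$ is nondecreasing in $s_i$ and nonincreasing in the other bids.

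**Policies.** A policy $\pi$ specifies, for each class, a level $y_a\in\{1,\dots,L\}$ and a position $k_a\in\{0,\dots,K\}$. It accepts $i\in T_a$ if $z_i>y_a$, or if $z_i=y_a$ and the position of $i$ is at most $k_a$. Let $A_\pi(s)$ be the accepted set. The set $\Pi$ of policies satisfies $|\Pi|\ge\ell$ and $\ln|\Pi|=O(\ln\ell)$. Define
$$\Phi_\pi(s)=\sum_{i\in A_\pi(s)}z_i/L-2\operatorname{exc}(A_\pi(s)).$$
Draw in advance independent exponential variables $\zeta_\pi$ with mean $\tau=\varepsilon^3\ell/(2\ln|\Pi|)$. Let $\pi(s)$ maximize $\Phi_\pi(s)+\zeta_\pi$, with a fixed rule for ties. Write $A(s)=A_{\pi(s)}(s)$.

**Claims.** The following notions refer to the cell of $s$ and to bidders in $T$.

- A bid $t$ is *plausible* for $j$ if $\Pr[s_j\le t\mid s_{-j},\text{cell}]\ge\varepsilon^4$.
- Bidder $j$ is *pivotal* at $s$ if $\pi(t,s_{-j})\ne\pi(s)$ for some plausible $t\le s_j$.
- The profile $s$ is *stable* if at most $\varepsilon\ell$ bidders are pivotal and $\operatorname{exc}(A(s))\le\varepsilon\ell$.
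- Bidder $i$ has a *claim* at $s$ if $s$ is stable, $s_i$ is plausible, and $i\in A(s)$.

The provisional winners are the free bidders, together with those $i\in T$ who have a claim at $(t,s_{-i})$ for some $t\le s_i$. This rule is monotone.

### S4.2 Feasibility at every profile

Fix $s$ and the coins. Let $W$ be the set of winners by claim, and assume it is nonempty. For each $i\in W$, choose a profile $s^i=(t_i,s_{-i})$ with $t_i\le s_i$ at which $i$ has a claim.

Take distinct $i,j\in W$. The bid $t_j$ is plausible given $s_{-j}$. Lowering $s_i$ to $t_i$ stochastically lowers $s_j$, so $t_j$ is also plausible at $s^i$. Unless $j$ is pivotal at $s^i$, we therefore have $\pi(s^i\wedge s^j)=\pi(s^i)$. By symmetry, $\pi(s^i)\ne\pi(s^j)$ requires that $j$ be pivotal at $s^i$ or that $i$ be pivotal at $s^j$.

Each $s^i$ is stable, so at most $|W|\varepsilon\ell$ unordered pairs disagree. Some $i\in W$ thus disagrees with at most $2\varepsilon\ell$ others. If $j\ne i$ agrees with $i$, then
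$$z_j(s^j)\le z_j(s)\le z_j(s^i),$$
so $j\in A(s^i)$. Also $i\in A(s^i)$, and $\operatorname{exc}(A(s^i))\le\varepsilon\ell$.

Deleting at most $3\varepsilon\ell$ members of $W$ therefore leaves a set in $\mathcal F^-$. There are at most $h'\le2\varepsilon\ell$ free bidders. So the provisional winners form a set in $\mathcal F$, and Section 4.1 gives EPIC, EPIR and feasibility.

### S4.3 Most profiles are stable

Condition on a cell and on $F$. In this subsection, $s^{(j)}$ is resampled within the cell. Let
$$\Phi^*(s)=\max_{S\subseteq T,\ S\in\mathcal F^-}\sum_{i\in S}z_i/L .$$
Some policy has $\Phi_\pi=\Phi^*$, because policies can accept any number of the highest positive scores in each class. Every policy has $\Phi_\pi\le\Phi^*-\operatorname{exc}(A_\pi)$, because $z_i/L\le1$.

With probability at least $1-1/\ell$, all $\zeta_\pi$ are at most $\varepsilon^3\ell$. In that case,
$$\operatorname{exc}(A(s))\le\varepsilon^3\ell,\qquad\sum_{i\in A(s)}w_i\ge v\,(\Phi^*-\varepsilon^3\ell).\tag{8}$$

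Put $\Delta(s,s')=\sum_{i\in T}|z_i(s)-z_i(s')|$. Applying Lemma 3(b) to each $z_i/L$ gives
$$\sum_{j\in T}\mathbb E\Delta(s,s^{(j)})\le NL(1+\sqrt N)\le2LN^{3/2}.\tag{9}$$

Each $\Phi_\pi$ changes by at most $3\Delta(s,s')$ between $s$ and $s'$. Condition on the identity of $\pi(s)$ and on the other noise variables. By memorylessness, the lead of $\pi(s)$ over the runner-up is at most $x$ with probability at most $x/\tau$. Hence, for fixed $s$,
$$\Pr\big[\pi(s')\ne\pi(s)\text{ for some }s'\text{ with }\Delta(s,s')\le x\big]\le6x/\tau.\tag{10}$$

Let $t_0$ be the smallest plausible bid for $j$. If $t_0>s_j$, then $j$ is not pivotal. Otherwise, note that $\Delta(s,(t,s_{-j}))$ weakly grows as $t$ falls from $s_j$, and that $s_j'\le t_0$ with probability at least $\varepsilon^4$. So every plausible $t\le s_j$ satisfies
$$\Delta(s,(t,s_{-j}))\le\varepsilon^{-4}\,\mathbb E[\Delta(s,s^{(j)})\mid s].$$
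By (9) and (10), the expected number of pivotal bidders is at most
$$\frac{12LN^{3/2}}{\varepsilon^4\tau}=O(\varepsilon^{-23/2}\sqrt\ell\,\ln\ell)=O(\varepsilon^5\ell).$$
The last step uses $\ell^{-1/2}\le\varepsilon^{17}$ and $\sqrt\varepsilon\ln\ell=O(1)$. Markov's inequality and (8)–(10) now give
$$\Pr[s\text{ is unstable}]=O(\varepsilon^4),\qquad\sum_{j\in T}\Pr[\pi(s^{(j)})\ne\pi(s)]=O(\varepsilon^5\ell).\tag{11}$$

### S4.4 Revenue

Fix $i$, $s_{-i}$ and the coins, and let $t$ be the threshold of $i$. Let $J$ be the interval of bids at which $i\in T$. The quantities $v$ and $c_a$, and the event $i\in F$, refer to the cell of $J$. If $J$ is empty, we take $i\notin F$ and omit the terms involving $J$. Define
$$B_i=\mathbb E[\psi_i\mathbf 1\{i\in H,\ \psi_i>v_i'\}\mid s_{-i}].$$
The smallest bid with $\psi_i>v_i'$ is at least $t$, so Lemma 1(b) gives $R^*(t)\ge B_i$.

We claim that every fixed policy $\pi$ satisfies
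$$R^*(t)\ge\mathbf 1\{i\notin F\}B_i+\mathbb E\Big[\mathbf 1\{s_i\in J,\ i\in A_\pi(s)\}\big(w_i-v\,\mathbf 1\{i\text{ has no claim at }s\}\big)\Bigm|s_{-i}\Big].\tag{12}$$
This is clear if $\pi$ accepts $i$ nowhere on $J$. Otherwise let $p$ be the lowest accepted bid, and let $X=\mathbb E[w_i\mathbf 1\{s_i\in J,\ s_i\ge p\}\mid s_{-i}]$.

- If $i\in F$, then $R(p)\ge c_aq(p)\ge X$.
- If $i\notin F$, then $\psi_i(p)>c_a$. A lower bid with the same $\psi_i$ would exceed $c_a$, so it would lie in $J$ and be accepted. Thus $p$ is the smallest value at its level, and Lemma 1(b) gives $R(p)\ge X+B_i$.

Since $p\le v$, we also have
$$R^*(t)\ge R(\max\{p,t\})\ge R(p)-v\Pr[p\le s_i<t\mid s_{-i}].$$
Bids in $[p,t)$ lie in $J$, are accepted by $\pi$, and carry no claim. This proves (12).

Apply (12) with $\pi=\pi(s_i',s_{-i})$, where $s_i'$ is an independent draw from the conditional law on $J$. Replacing this policy by $\pi(s)$ costs at most $2v$ when the two differ. A member of $A(s)$ lacks a claim only if $s$ is unstable or its bid is implausible, and the latter has probability at most $\varepsilon^4$. Sum over $i$, and use (8), (11), $\Phi^*=O(\ell)$ and $N=O(\ell/\varepsilon)$ on each cell. This gives
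$$\mathrm{Rev}\ge(1-\varepsilon)\,\mathbb E\sum_iB_i+\mathbb E[v\Phi^*]-O(\varepsilon^3\ell)\,\mathbb Ev.\tag{13}$$

It remains to compare (13) with $\mathrm{MB}$. Let $S^*$ attain the maximum in Definition 1 at $s$, and let $s_{(h'+1)}$ be the $(h'+1)$-th highest value. For $i\in H$ we have $v_i'=s_{(h'+1)}$. Hence
$$\mathbb E\sum_{i\in S^*\cap H}\psi_i\le\mathbb E\sum_iB_i+h\,\mathbb Es_{(h'+1)}.\tag{14}$$

Next consider the members of $S^*\setminus H$ in class $a$. Those with $\psi_i>c_a$ lie in $T_a$. Keep them unless they are in $F$, which happens to each with probability $\varepsilon$. Replace those with $\psi_i\le c_a$ by members of $F\cap T_a$. There are enough of these, since $S^*$ has at most $\beta\ell$ members in the class.

Now keep the best $1-\gamma$ fraction in each class, rounding the counts down. The result lies in $\mathcal F^-$. Rounding the counts and the scores loses $O(\varepsilon^3\ell v)$. Thus
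$$\mathbb E[v\Phi^*]\ge(1-O(\varepsilon))\,\mathbb E\sum_{i\in S^*\setminus H}\psi_i-O(\varepsilon^3\ell)\,\mathbb Ev.\tag{15}$$

Finally, selling to the first $h-1$ bidders at threshold prices is truthful and feasible, and so is selling to the first $h'$. By Lemma 1(c),
$$(h-1)\,\mathbb Ev\le\mathrm{MB},\qquad h'\,\mathbb Es_{(h'+1)}\le\mathrm{MB}.$$
All error terms in (13)–(15) are therefore $O(\varepsilon)\mathrm{MB}$. This proves Theorem 2. ∎

## S5 Lower bounds

**A common construction.** Each bidder has the values $1$, $1+1/M$ and $M$. Let $\xi_i=-1$ if $s_i=1$, and $\xi_i=+1$ otherwise. Given positive functions $r_i(\xi_{-i})$, take
$$f(s)\propto\prod_{i:\,s_i=M}\frac{2r_i(\xi_{-i})}{M}.$$
Let $M\to\infty$ with $n$ fixed. Then $\xi$ becomes uniform, and expectations below refer to uniform $\xi$.

The conditional revenues $R(p)$ stay bounded. So the profiles $s_{-i}$ that contain a value $M$ contribute $o(1)$ to the payment of $i$. For every other $s_{-i}$, the three prices earn $1$, $1/2$ and $r_i$ in the limit. The two low values are then ironed together, with $\psi_i\to(1-r_i)^+$, and $\psi_i=M$ at the top value. Therefore
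$$\mathrm{MB}\ge\mathbb E\Big[\sum_ir_i+\max_{|S|\le\ell}\sum_{i\in S}(1-r_i)\Big]-o(1).\tag{16}$$

Take any EPIC and EPIR auction. Let $x_i^-(\xi_{-i})\le x_i^+(\xi_{-i})$ be the allocations of $i$ at its two low values, and let $x_i$ be the one selected by $\xi_i$. Given $\xi_{-i}$, bidder $i$ pays at most $(x_i^-+x_i^+)/2+(1-x_i^+)r_i+o(1)$ in expectation. Rearranging gives, uniformly over auctions,
$$\mathrm{Rev}\le\mathbb E\sum_i\Big[r_i+(1-r_i)x_i-\frac{r_i}2(x_i^+-x_i^-)\Big]+o(1).\tag{17}$$

**Proof of Theorem 3(a).** Take two groups of $\ell$ bidders. Let $r_i=1/2$ if the product of the signs in the other group is $+1$, and let $r_i=1$ otherwise. Then $\mathbb E\sum_ir_i=3\ell/2$, and the right side of (16) tends to $15\ell/8$.

Average the bracket in (17) over $\xi_i$. Its excess over $r_i$ is $x_i^-/2$ if $r_i=1/2$, and at most zero otherwise. Given $\xi_{-i}$, the product in the group of $i$ is $+1$ with probability $1/2$. The total excess is therefore at most
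$$\mathbb E\Big[\mathbf 1\{\text{both products are }+1\}\sum_ix_i^-\Big]\le\ell/4 .$$
Hence $\mathrm{Rev}\le14\ell/8+o(1)$. ∎

**Proof of Theorem 3(b).** Take $n=4\ell$, $Z=\sum_j\xi_j$, and
$$r_i=\tfrac12\exp\big((Z-\xi_i)/(4\sqrt n)\big).$$
Then $\ln f$ is a sum of one-variable terms and of products of increasing functions of two different coordinates. So $f$ is affiliated. The expectation in (16) is $O(\ell)$, and it suffices to show that it exceeds the one in (17) by $\Omega(\sqrt\ell)$.

Let $\mathcal E=\{|Z|\le\sqrt n\}$, an event of probability $\Omega(1)$. On $\mathcal E$, all $r_i$ lie in $[1/4,1)$, and at least $\ell$ bidders have sign $+1$. These bidders share one value of $1-r_i$, which exceeds that of the other bidders by at least $\delta=1/(8\sqrt n)$.

Let $X^\pm$ be the total allocation to the bidders of each sign. Put
$$U=\mathbb E[\mathbf 1_{\mathcal E}(\ell-X^+)],\qquad Y=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i:\,\xi_i=+1}(x_i^+-x_i^-)\Big].$$
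The maximum in (16) is at least $\sum_i(1-r_i)x_i$ everywhere. On $\mathcal E$ it exceeds that sum by at least $\delta(\ell-X^+)$. So the difference of the two expectations is at least $\delta U+Y/8$.

Flipping $\xi_i$ in each summand gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i:\,\xi_i=+1}x_i^-\Big]=\mathbb E\big[\mathbf 1\{|Z+2|\le\sqrt n\}X^-\big]\le U+O(\sqrt\ell).$$
Here we used $X^-\le\ell-X^+$, and that each value of $Z$ has probability $O(n^{-1/2})$. The left side equals $\ell\Pr[\mathcal E]-U-Y$. Thus $2U+Y=\Omega(\ell)$, and
$$\delta U+Y/8\ge\frac\delta2(2U+Y)=\Omega(\sqrt\ell).$$
Taking $M$ sufficiently large completes the proof. ∎
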